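# On the worst-case forgetting time of quantum filters under bounded and delayed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an $N$-level system under homodyne measurement of commuting observables with non-degenerate joint spectrum and positive detection efficiencies. The Hamiltonian and the unobserved dissipation may be any causal functionals of the record with amplitude at most $K\ge1$ and delay $\tau$. We prove that an estimated filter converges exponentially to the actual one whenever its initial support contains that of the actual state. We also determine the worst-case time constant over this class of controls, up to factors depending only on the measurement. It is $K^{2^d-2}$ without delay, $K^{d-1}$ in open loop, and an explicit piecewise power law in between. Here $d$ is the interpolation degree of the spectrum, equal to $N-1$ for a single observable. Without delay, the worst case is attained by Hamiltonian feedback together with a constant dissipation. Under perfect detection this dissipation is unnecessary, and $K^{2^d-2}$ is also the optimal order of the storage time of a logical qubit.

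*Keywords:* Quantum filtering; Filter stability; Stochastic master equations; Feedback delay; Fidelity.

## 1. Introduction

A quantum filter computes the conditional state of a monitored system from the measurement record (Barchielli and Gregoratti, 2009). Since the initial state is rarely known, the filter is started from a guess, and it is useful only once that guess has been forgotten. In closed loop the record also drives the dynamics, so the controller may interfere with this forgetting.

Without feedback, much is known. Van Handel (2009) obtained stability from observability, Benoist and Pellegrini (2014) treated non-demolition measurements, and Amini et al. (2014) showed that the fidelity is a sub-martingale under general imperfections. For perfect measurements, stability follows from purification (Amini et al., 2021). Bompais et al. (2026) give an exponential rate for perfect repeated measurements, and their introduction reports a criterion for irreducible models with imperfect measurement. For the classical Wonham filter, see Baxendale et al. (2004).

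With feedback, Liang et al. (2019) proved that the fidelity of a spin-$\frac12$ filter tends to one if the control does not vanish at the two eigenstates. Their proof rests on an explicit generator of the fidelity, in which the control does not appear. For spin-$J$ they obtained the sub-martingale property and discussed convergence heuristically. Later work treats feedback laws designed to stabilize a target (Liang et al., 2021; see the review by Liang et al., 2026). Two recent papers bound the control needed for related tasks: keeping a monitored state near a target (Huang et al., 2026), and resetting a qubit with an indistinguishable record (Bugu and Ozaydin, 2026). To our knowledge, it was not known by how much feedback can slow a filter down.

This paper answers that question for commuting observables with non-degenerate joint spectrum. Start the estimate at the maximally mixed state, and take the supremum over all actual initial states and all Hamiltonian and dissipative controls of amplitude $K\ge 1$ and delay $\tau$. Theorems 3.5 and 4.4 give

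$$
\frac1N e^{-Ct/T}\le\sup\,\mathbb E\big[1-\mathcal F(\rho_t,\hat\rho_t)\big]\le Ce^{-ct/T},
$$

where $c,C>0$ depend only on the measurement and

$$
T=T(K,\tau):=\min_{1\le j\le d}\frac{K^{2^{d-j+1}-2}}{\bar\tau^{\,j-1}},\qquad\bar\tau:=\min(\tau,1/K).\tag{1}
$$

For $\tau=0$, only the term $j=1$ is kept. For a measurement of $J_z$ with $J=\frac12,1,\frac32,2,\dots$, the exponents of $K$ are $0,2,6,14,\dots$ without delay and $0,1,2,3,\dots$ in open loop. The lower bound allows the actuators to be chosen freely. For a prescribed actuator such as $J_y$, we prove only the upper bound.

Several tools are borrowed. Lemma 3.1 iterates a mean-square form of the argument behind the lemma of Norris (1986). The Lyapunov function uses quadratic quantum estimation (Personick, 1971) and the expression of Fisher information as a minimum over purifications (Fujiwara and Imai, 2008). Exterior squares are used as in Atar and Zeitouni (1997) and Benoist et al. (2019). The delayed controller contains a Smith predictor (Smith, 1957).

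## 2. Model description

The actual state $\rho_t$ and the estimate $\hat\rho_t$ both solve

$$
d\rho_t=\mathcal L_t(\rho_t)dt+\sum_{k=1}^mG_k(\rho_t)\big(dY^k_t-2\sqrt{\eta_k}\,\mathrm{Tr}(L_k\rho_t)dt\big),\tag{2}
$$

with the same record and the same control, where

- the states are density matrices on $\mathbb C^N$, with $N\ge2$;
- $L_1,\dots,L_m$ are commuting Hermitian matrices with a common orthonormal eigenbasis $(e_n)$. We assume throughout that their joint eigenvalues $\lambda_1,\dots,\lambda_N\in\mathbb R^m$ are distinct;
- $\eta_k\in(0,1]$ are the efficiencies, $\mathcal K_k(X):=\sqrt{\eta_k}(L_kX+XL_k)$ and $G_k(\rho):=\mathcal K_k(\rho)-\mathrm{Tr}(\mathcal K_k(\rho))\rho$;
- $dY^k_t=dW^k_t+2\sqrt{\eta_k}\,\mathrm{Tr}(L_k\rho_t)dt$, where $\rho_t$ is the actual state and $W$ is a standard Wiener process;
- $\mathcal L_t(\rho):=-i[H_t,\rho]+\sum_k\mathcal D_{L_k}(\rho)+\sum_i\mathcal D_{\Gamma_{i,t}}(\rho)$, where $H_t=H_t^*$ and $\mathcal D_\Gamma(\rho):=\Gamma\rho\Gamma^*-\frac12(\Gamma^*\Gamma\rho+\rho\Gamma^*\Gamma)$. The finitely many $\Gamma_{i,t}$ describe unobserved channels.

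Let $K\ge1$ and $\tau\in[0,\infty]$. A control $(H_t,\Gamma_{i,t})$ is *$(K,\tau)$-admissible* if it is progressively measurable, depends at time $t$ only on the record up to time $(t-\tau)^+$, and satisfies

$$
\|H_t\|+\Big\|\sum_i\Gamma_{i,t}^*\Gamma_{i,t}\Big\|\le K.
$$

The case $\tau=\infty$ is open-loop control. The case $\tau=0$ includes bounded Lipschitz laws $H_t=H(\hat\rho_t)$. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $(L_k,\eta_k)_{k\le m}$.

We use the linear form of (2). Let $\mathbb Q$ be the law under which $Y$ is a Wiener process, with filtration $(\mathcal Y_t)$, and let

$$
d\Phi_{s,t}=\mathcal L_t\Phi_{s,t}\,dt+\sum_k\mathcal K_k\Phi_{s,t}\,dY^k_t,\qquad\Phi_{s,s}=\mathrm{id},\qquad\Phi_t:=\Phi_{0,t}.
$$

These maps are completely positive. Indeed, $\Phi_{s,t}(X)$ is the conditional expectation given $Y$ of $UXU^*$, where $U$ solves the linear stochastic Schrödinger equation with independent noises for the undetected channels. If all $\eta_k=1$ and there is no $\Gamma_i$, then $\Phi_t(X)=U_tXU_t^*$.

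The process $\mathrm{Tr}\,\Phi_t(\rho_0)$ is a positive $\mathbb Q$-martingale, and it is the density on $\mathcal Y_t$ of the physical law $\mathbb P$. The two filters are the normalizations of $\Phi_t(\rho_0)$ and $\Phi_t(\hat\rho_0)$. Conditionally on $\mathcal Y_s$, the control after time $s$ is again admissible, and it is deterministic on $[s,s+\tau]$.

The *interpolation degree* $d\ge1$ is the least integer such that every function on $\{\lambda_1,\dots,\lambda_N\}$ agrees with a polynomial of degree at most $d$. For one observable, $d=N-1$. For $n$ qubits, each measured along $\sigma_z$, $d=n$.

We need two other expressions for $T$. Set

$$
a_j:=K^{1-2^{d-j}},\qquad\varphi(u):=\max\big(u^2/K,\,u\sqrt{\bar\tau}\big),\qquad\varepsilon_d:=1,\qquad\varepsilon_j:=\varphi(\varepsilon_{j+1}).
$$

Both sequences are non-decreasing in $j$, and $a_j=a_{j+1}^2/K$.

**Lemma 2.1.** *Let $j_*$ be the least $j\in\{1,\dots,d\}$ with $K\bar\tau\le a_j$. Then $1/T=a_{j_*}^2\bar\tau^{\,j_*-1}=\varepsilon_1^2$.*

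*Proof.* The case $\tau=0$ is immediate. Otherwise $1/T=\max_ja_j^2\bar\tau^{\,j-1}$. The ratio of term $j+1$ to term $j$ is $K\bar\tau/a_j$, so the maximum is attained at $j_*$. For $j_*\le j<d$ we have $\sqrt{\bar\tau}\le a_{j+1}/K$, so $\varepsilon_j=a_j$. For $j<j_*$ we have $\sqrt{\bar\tau}>a_{j_*}/K\ge\varepsilon_{j+1}/K$, so $\varepsilon_j=\varepsilon_{j+1}\sqrt{\bar\tau}$. ∎

## 3. Convergence property under arbitrary feedback

The fidelity $\mathcal F(\rho,\hat\rho):=\|\sqrt\rho\sqrt{\hat\rho}\|_1^2$ satisfies $1-\mathcal F\le\|\rho-\hat\rho\|_1$. To avoid computing its generator, we entangle the system with an inert reference and show that their correlations disappear.

For a state $\sigma$ on $\mathbb C^N\otimes\mathcal A$, with $\mathcal A$ finite-dimensional, let $\sigma_t$ be the normalization of $(\Phi_t\otimes\mathrm{id})(\sigma)$. Expectations refer to the physical law associated with the first marginal of $\sigma$. The first lemma bounds from below the rate at which the record reveals a correlation between $\mathcal A$ and the levels $e_n$.

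**Lemma 3.1.** *For every $\delta\in(0,1]$ there are $c_\delta,c'_\delta\in(0,1]$ such that the following holds with $h:=c'_\delta/K$. Let $B$ be Hermitian on $\mathcal A$, with*

$$
\|B\|\le2,\qquad\mathrm{Tr}\,\sigma(\mathbb 1\otimes B)=0,\qquad\max_n|\mathrm{Tr}\,\sigma(e_ne_n^*\otimes B)|\ge\delta.
$$

*Then, for every admissible control, $M_t:=\mathrm{Tr}\,\sigma_t(\mathbb 1\otimes B)$ satisfies $\mathbb E[M_h^2]\ge c_\delta h/T$.*

*Proof.* In this proof, constants may depend on $\delta$. Write $x_t(f):=\mathrm{Tr}\,\sigma_t(f\otimes B)$ and $\langle f\rangle_t:=\mathrm{Tr}\,\sigma_t(f\otimes\mathbb 1)$. For a word $w=(k_1,\dots,k_n)$ put $L_w:=L_{k_1}\cdots L_{k_n}$, with $L_\emptyset=\mathbb 1$. Itô's formula gives

$$
dx_t(L_w)=x_t(\mathcal L_t^*L_w)dt+2\sum_k\sqrt{\eta_k}\big(x_t(L_kL_w)-\langle L_k\rangle_tx_t(L_w)\big)dW_t^k.\tag{3}
$$

For $|w|\le d$ the drift is bounded by $CK$. It vanishes for the empty word, so $M$ is a martingale and $v(t):=\mathbb E[M_t^2]$ is non-decreasing. Define

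$$
\chi_j(t):=\sum_{|w|\le j}\mathbb E[x_t(L_w)^2],\qquad h_j:=2^{-j}h,\qquad I_j:=\frac1{h_j}\int_0^{h_j}\chi_j(t)dt.
$$

*Step 1: $I_j\ge ca_j^2$ for $1\le j\le d$.* Each $e_ne_n^*$ is a linear combination of the $L_w$ with $|w|\le d$. For some $n$ and for $c'_\delta$ small enough, we therefore have $|\mathbb E\,x_t(e_ne_n^*)|\ge\delta-CKh\ge\delta/2$ on $[0,h]$. Hence $I_d\ge c$.

Let $|w|\le j<d$ and $y_t:=x_t(L_w)$. Applying Itô's formula to $(1-t/h_j)y_t^2$ on $[0,h_j]$ bounds the quadratic variation of $y$:

$$
\frac12\,\mathbb E\,[y,y]_{h_{j+1}}\le\mathbb E\int_0^{h_j}\Big(\frac{y_t^2}{h_j}+CK|y_t|\Big)dt\le CKh_j\sqrt{I_j}.
$$

The last inequality uses $|y_t|\le C$ and $1/h_j\le CK$. We read the quadratic variation from (3) and sum over $w$ to obtain

$$
I_{j+1}\le CI_j+CK\sqrt{I_j}\le CK\sqrt{I_j}.
$$

Since $a_j=a_{j+1}^2/K$, the claim follows by downward induction.

*Step 2: the case $j_*=1$.* Equation (3) for the empty word gives $v(h)\ge chI_1-Chv(h)$. As $h\le1$, it follows that $v(h)\ge cha_1^2=ch/T$.

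*Step 3: the case $j:=j_*\ge2$.* Put $s:=c_1\bar\tau$, where $c_1\le c'_\delta/2$ is chosen below. Then $s\le\min(\tau,h/2)$ and $Ks\le c_1a_j$. Fix $t$ and condition on $\mathcal Y_t$, so that the control is deterministic on $[t,t+s]$.

Fix $w=(k_1,\dots,k_n)$ with $1\le n\le j$. For $u\le s$ define

$$
\tilde x_u(f):=\mathrm{Tr}\big[(\Phi_{t,t+u}\otimes\mathrm{id})(\sigma_t)\,(f\otimes(B-M_t))\big],
$$

together with the iterated integrals $P^0_u:=1$ and $P^i_u:=\int_0^uP^{i-1}_r\,dY^{k_i}_{t+r}$. Because the control is deterministic, the linear functionals $g_i(u,f):=\mathbb E_{\mathbb Q}[P^i_u\tilde x_u(f)\mid\mathcal Y_t]$ solve

$$
\partial_ug_i(u,f)=g_i(u,\mathcal L_{t+u}^*f)+g_{i-1}(u,\mathcal K_{k_i}f).
$$

The last term is absent for $i=0$, and $g_i(0,\cdot)=0$ for $i\ge1$. Since $Ks\le1$, Gronwall's lemma and induction on $i$ give

$$
\Big|g_i(u,f)-\frac{u^i}{i!}\,\tilde x_0(\mathcal K_{k_1}\cdots\mathcal K_{k_i}f)\Big|\le CKu^{i+1}\|f\|.
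$$

Now $g_n(s,\mathbb 1)=\mathbb E[P_s^n(M_{t+s}-M_t)\mid\mathcal Y_t]$. Also $\mathbb E[(P^n_s)^2\mid\mathcal Y_t]\le Cs^n$, because $Y$ has bounded drift. The Cauchy–Schwarz inequality yields

$$
\mathbb E[(M_{t+s}-M_t)^2\mid\mathcal Y_t]\ge cs^n\big(|x_t(L_w)-M_t\langle L_w\rangle_t|-CKs\big)_+^2.
$$

We use $s^n\ge s^j$, average over $w$ and take expectations:

$$
v(t+s)-v(t)\ge cs^j\big(\chi_j(t)-Cv(t)-Cc_1^2a_j^2\big),
$$

with $c,C$ independent of $c_1$. The integral of the left side over $[0,h_j]$ is at most $sv(h)$. Thus

$$
v(h)\ge chs^{j-1}\big(I_j-Cv(h)-Cc_1^2a_j^2\big).
$$

By Step 1, we can choose $c_1$ so that $Cc_1^2a_j^2\le I_j/2$. As $hs^{j-1}\le1$, we obtain $v(h)\ge cha_j^2\bar\tau^{\,j-1}$. This equals $ch/T$ by Lemma 2.1. ∎

Correlations can also be lost to unobserved channels, so the Lyapunov function has to involve the environment. Let $\mathcal R:=\mathbb C^N$, and fix a basis $\mathcal Z$ of the Hermitian matrices on $\mathcal R$ whose elements have norm one. Identity factors are omitted below, and $X\circ X':=(XX'+X'X)/2$. For a state $\sigma$ on $\mathbb C^N\otimes\mathcal R$, set

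$$
q_Z(\sigma):=\inf\mathrm{Tr}\big[\omega(Z-X)^2\big],\qquad\mathcal V(\sigma):=\sum_{Z\in\mathcal Z}\Big(\mathrm{Tr}(\sigma Z^2)-\mathrm{Tr}(\sigma Z)^2+q_Z(\sigma)\Big).
$$

The infimum runs over finite-dimensional spaces $\mathcal E$, extensions $\omega$ of $\sigma$ to $\mathbb C^N\otimes\mathcal R\otimes\mathcal E$, and Hermitian $X$ on $\mathcal E$. We have $0\le\mathcal V\le2N^2$.

The infimum can be computed on any fixed purification $\Psi$ of $\sigma$. Indeed, every extension can be purified, every purification is the image of a minimal one under an isometry of $\mathcal E$, and compressing $X$ by that isometry does not increase $\|(Z-X)\Psi\|$.

To find the minimizer, let $\omega_{\mathcal E}$ and $\Delta$ be the partial traces of $\Psi\Psi^*$ and $Z\Psi\Psi^*$ over $\mathbb C^N\otimes\mathcal R$. Then $-\omega_{\mathcal E}\le\Delta\le\omega_{\mathcal E}$. Hence

$$
X_Z:=2\int_0^\infty e^{-u\omega_{\mathcal E}}\Delta e^{-u\omega_{\mathcal E}}du
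$$

has norm at most one and solves $X_Z\circ\omega_{\mathcal E}=\Delta$. Equivalently,

$$
\big\langle\Psi,\big((Z-X_Z)\circ X'\big)\Psi\big\rangle=0\quad\text{for all Hermitian }X'\text{ on }\mathcal E.\tag{4}
$$

These are the normal equations of the minimization, so $q_Z(\sigma)=\|(Z-X_Z)\Psi\|^2$.

We fix $\mathcal E=\mathbb C^{N^2}$. The *test operators* of $\Psi$ are

$$
Z-\mathrm{Tr}(\sigma Z)\quad\text{and}\quad(Z-X_Z)\circ X',
$$

where $Z\in\mathcal Z$ and $X'$ is Hermitian on $\mathcal E$ with $\|X'\|\le1$. They have norm at most $2$ and, by (4), mean zero in $\Psi$. Let $D(\sigma)$ be the trace-norm distance from $\sigma$ to the product of its two marginals.

**Lemma 3.2.** *For every $\nu>0$ there is $\delta\in(0,1]$ with the following property. If $D(\sigma)\ge\nu$ and $\Psi$ purifies $\sigma$, then $|\langle\Psi,(e_ne_n^*\otimes B)\Psi\rangle|\ge\delta$ for some $n$ and some test operator $B$.*

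*Proof.* Suppose not. The vectors $\Psi$ and the matrices $X_Z$ range over compact sets. Passing to a limit, we obtain Hermitian matrices $X_Z$ and a purification $\Psi=\sum_ne_n\otimes\psi_n$ of a state $\sigma$ with $D(\sigma)\ge\nu$, such that

$$
\langle\psi_n,Z\psi_n\rangle=\|\psi_n\|^2\,\mathrm{Tr}(\sigma Z),\qquad\big\langle\psi_n,\big((Z-X_Z)\circ X'\big)\psi_n\big\rangle=0
$$

for all $n$, $Z$ and $X'$. Extending $Z\mapsto X_Z$ linearly, these identities hold for every Hermitian $Z$.

Write the marginal of $\sigma$ on $\mathcal R$ as $\sigma_{\mathcal R}=\sum_{i\le l}s_i^2r_ir_i^*$, with $s_i>0$ and $(r_i)$ orthonormal. Put $s:=\mathrm{diag}(s_i)$. By the first identity, every non-zero $\psi_n$ is a multiple of a purification of $\sigma_{\mathcal R}$. Thus

$$
\psi_n=\|\psi_n\|\sum_is_i\,r_i\otimes V_nb_i,
$$

where $(b_i)$ is the standard basis of $\mathbb C^l$ and $V_n:\mathbb C^l\to\mathcal E$ is an isometry. With $\tilde Z_{ii'}:=\langle r_{i'},Zr_i\rangle$, the second identity reads

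$$
X_Z\circ(V_ns^2V_n^*)=V_ns\tilde ZsV_n^*.
$$

Multiplying on the left by $\mathbb 1-V_nV_n^*$ shows that $X_Z$ preserves the range of $V_n$. Hence $X_ZV_n=V_ny$, where $y$ is the unique solution of $y\circ s^2=s\tilde Zs$. This $y$ does not depend on $n$, and it runs over all Hermitian $l\times l$ matrices as $Z$ varies. From

$$
V_{n'}^*V_n\,y=V_{n'}^*X_ZV_n=y\,V_{n'}^*V_n
$$

we conclude that $V_{n'}^*V_n$ is scalar. Every block $\mathrm{Tr}_{\mathcal E}(\psi_n\psi_{n'}^*)$ of $\sigma$ is then a multiple of $\sigma_{\mathcal R}$. So $\sigma$ is a product state, a contradiction. ∎

**Lemma 3.3.** *Given $\nu>0$, take $\delta$ from Lemma 3.2 and $h$ from Lemma 3.1. For every $\sigma$ and every admissible control,*

$$
\mathbb E\,\mathcal V(\sigma_h)\le\mathcal V(\sigma)-\frac{c_\delta h}{T}\,\mathbf 1_{\{D(\sigma)\ge\nu\}}.
$$

*Proof.* Evolve $\Psi\Psi^*$ with auxiliary space $\mathcal A=\mathcal R\otimes\mathcal E$. The resulting state $\omega_t$ extends $\sigma_t$, and the mean in $\omega_t$ of any operator on $\mathcal A$ is a martingale. For a test operator $B$, put $M_t:=\mathrm{Tr}(\omega_tB)$.

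If $B=Z-\mathrm{Tr}(\sigma Z)$, the expected variance of $Z$ decreases by exactly $\mathbb E[M_h^2]$. If $B=(Z-X_Z)\circ X'$, we use $X_Z+M_hX'$ as a competitor at time $h$:

$$
q_Z(\sigma_h)\le\mathrm{Tr}\big[\omega_h(Z-X_Z-M_hX')^2\big]\le\mathrm{Tr}\big[\omega_h(Z-X_Z)^2\big]-M_h^2.
$$

Hence $\mathbb E\,q_Z(\sigma_h)\le q_Z(\sigma)-\mathbb E[M_h^2]$. In particular, neither the variances nor the $q_Z$ increase in mean. If $D(\sigma)\ge\nu$, Lemmas 3.2 and 3.1 show that one of them decreases by at least $c_\delta h/T$. ∎

To obtain exponential decay, view $\Phi_{s,t}$ as an operator for the Hilbert–Schmidt inner product and set $\Omega_{s,t}:=\|\Lambda^2\Phi_{s,t}\|^{1/2}$. This is the geometric mean of its two largest singular values.

**Proposition 3.4.** *For every admissible control, $\mathbb E_{\mathbb Q}\,\Omega_{0,t}\le Ce^{-ct/T}$.*

*Proof.* The quantity $\Omega$ is submultiplicative. Complete positivity gives

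$$
\Omega_{s,t}\le\|\Phi_{s,t}\|\le C\,\mathrm{Tr}\,\Phi_{s,t}(\mathbb 1),\qquad\text{hence}\qquad\mathbb E_{\mathbb Q}[\Omega_{s,t}\mid\mathcal Y_s]\le C.\tag{5}
$$

Let $\sigma$ be the maximally entangled state on $\mathbb C^N\otimes\mathcal R$, and let $\zeta_t:=\mathrm{Tr}\,\Phi_t(\mathbb 1/N)$ be the density of the corresponding law. By the Choi formula,

$$
\Phi_t(X)=N\zeta_t\,\mathrm{Tr}_{\mathcal R}\big[\sigma_t(\mathbb 1\otimes X^\top)\big].
$$

Replacing $\sigma_t$ by a product state turns this into a map of rank one. The second singular value of $\Phi_t$ is therefore at most $C\zeta_tD(\sigma_t)$, and

$$
\mathbb E_{\mathbb Q}\,\Omega_{0,t}\le C\,\mathbb E\sqrt{D(\sigma_t)}.\tag{6}
$$

Fix $\nu\in(0,1)$ and let $n:=\lceil2N^2T/(c_\delta h\nu)\rceil$. We apply Lemma 3.3 conditionally at the times $ih$ and sum, which gives $\sum_{i<n}\mathbb P(D(\sigma_{ih})\ge\nu)\le n\nu$. Some $i<n$ thus has $\mathbb P(D(\sigma_{ih})\ge\nu)\le\nu$. By (5) and (6),

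$$
\mathbb E_{\mathbb Q}\,\Omega_{0,nh}\le C\,\mathbb E_{\mathbb Q}\,\Omega_{0,ih}\le C\sqrt\nu,
$$

with $C$ depending only on $N$. Choose $\nu$ so that the right side is at most $1/2$. Then $nh\le CT$, because $h\le1\le T$.

This bound holds for every admissible control, so it holds conditionally on each successive interval of length $nh$. Consequently $\mathbb E_{\mathbb Q}\,\Omega_{0,t}\le C2^{-\lfloor t/(nh)\rfloor}$. ∎

**Theorem 3.5.** *Consider the model of Section 2 with any $(K,\tau)$-admissible control, and let $T$ be given by (1). If $\hat\rho_0\ge\mu\rho_0$ for some $\mu>0$, then for all $t\ge0$*

$$
\mathbb E\big[1-\mathcal F(\rho_t,\hat\rho_t)\big]\le\mathbb E\|\rho_t-\hat\rho_t\|_1\le\frac C{\sqrt\mu}\,e^{-ct/T}.
$$

*Moreover, $\limsup_{t\to\infty}t^{-1}\log\|\rho_t-\hat\rho_t\|_1\le-c/T$ almost surely.*

*Proof.* Contracting $\Phi_t(X)\wedge\Phi_t(X')$ with the trace gives

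$$
\big\|\Phi_t(X)\,\mathrm{Tr}\,\Phi_t(X')-\Phi_t(X')\,\mathrm{Tr}\,\Phi_t(X)\big\|_1\le C\,\Omega_{0,t}^2\|X\|\|X'\|.\tag{7}
$$

Let $\zeta_t:=\mathrm{Tr}\,\Phi_t(\rho_0)$. Since $\mathrm{Tr}\,\Phi_t(\hat\rho_0)\ge\mu\zeta_t$, we get $\|\rho_t-\hat\rho_t\|_1\le C\Omega_{0,t}^2/(\mu\zeta_t^2)$. The left side is at most $2$, so

$$
\|\rho_t-\hat\rho_t\|_1\le C\mu^{-1/2}\,\Omega_{0,t}/\zeta_t.
$$

As $\mathbb E[\Omega_{0,t}/\zeta_t]=\mathbb E_{\mathbb Q}\,\Omega_{0,t}$, the first claim follows from Proposition 3.4.

For $t\ge n$, (5) bounds $\Omega_{0,t}/\zeta_t$ by $C\,\Omega_{0,n}\mathrm{Tr}\,\Phi_{n,t}(\mathbb 1)/\zeta_t$. This is a non-negative $\mathbb P$-martingale in $t\ge n$, with mean at most $Ce^{-cn/T}$. Its supremum therefore exceeds $e^{-cn/(2T)}$ with probability at most $Ce^{-cn/(2T)}$. The Borel–Cantelli lemma gives the second claim. ∎

**Remark 3.6.** The zero control is admissible, so neither hypothesis can be dropped. Under this control, two distinct eigenstates taken as $\rho_0$ and $\hat\rho_0$ never move. If two joint eigenvalues coincided, no state supported on their eigenspace would move.

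## 4. Feedback controllers attaining the slowest convergence

We now construct two orthogonal states whose records remain hard to distinguish for a time of order $T$. The controller keeps their moments of degree less than $d$ almost equal. The noise acting on a moment difference of degree $j$ is bounded by the differences of degree at most $j+1$, so the accuracy improves each time the degree drops.

Assume for now that $d\ge2$. Among the non-zero real signed measures on $\{\lambda_n\}$ that annihilate all polynomials of degree less than $d$, choose one with minimal support $S$. By minimality it is unique on $S$ up to a scalar. Its total mass is zero, so we can normalize it as $\alpha^*-\beta^*$, where $\alpha^*$ and $\beta^*$ are probability vectors with disjoint supports $S_+$ and $S_-$.

Consider pairs $p=(\alpha,\beta)\in\mathbb R^{S_+}\times\mathbb R^{S_-}$ with $\sum\alpha_i=\sum\beta_i=1$. Write $\alpha(f):=\sum_i\alpha_if(\lambda_i)$ and $p^*:=(\alpha^*,\beta^*)$. Choose a family $\mathfrak F$ of monomials of degrees between $1$ and $d-1$ with the following property. For each $j<d$, the constant $1$ and the members of degree at most $j$ form a basis of the polynomial functions on $S$ of degree at most $j$. Then $|\mathfrak F|=|S|-2$. The functions

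$$
x_f(p):=\alpha(f)-\beta(f),\qquad f\in\mathfrak F,
$$

are affine coordinates vanishing at $p^*$. Indeed, if $x(p)=x(p')$, then $(\alpha-\alpha')-(\beta-\beta')$ is a multiple of $\alpha^*-\beta^*$ with zero mass on $S_+$, so it vanishes.

Put $z_j:=\sum_{\deg f\le j}|x_f|$ for $j<d$, and $z_d:=1$. For probability vectors $\alpha,\beta$ and a polynomial $g$ of degree at most $j\le d$,

$$
|\alpha(g)-\beta(g)|\le C_g\,z_j.\tag{8}
$$

The controller runs two solutions $\rho_t^\pm$ of (2), supported on $S_\pm$. Their diagonals form a pair $p_t=(\alpha_t,\beta_t)$ with $p_0=p^*$. Let $\kappa:=K/2$ and $\mathrm{sat}(u):=\max(-1,\min(u,1))$. Let $r_t$ be the pair with coordinates

$$
\xi_f(t):=-\gamma\,\mathrm{sat}\big(y_f(t)/\varepsilon_{\deg f}\big).
$$

Here $y=x(p_t)$ if $\tau=0$, and $y$ is the predictor (11) below if $\tau>0$. Put $p_\circ:=\frac14\min_ip_i^*$. The constant $\gamma>0$ is taken small enough that all entries of $r_t$ are at least $2p_\circ$.

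We use three controls. In each of them, the indices $i,i'$ belong to the same set $S_\pm$.

**(a)** For $\tau>0$, take $\rho_0^\pm$ diagonal, $H=0$ and $\Gamma_{ii'}=\sqrt{\kappa r_i}\,e_ie_{i'}^*$. Set $\theta=\theta'=1$.

**(b)** For $\tau=0$, take $\rho_0^\pm=\psi^\pm(\psi^\pm)^*$ with $\psi^\pm:=\sum_{i\in S_\pm}\sqrt{p_i^*}\,e_i$, and take the constant operators $\Gamma_i=\sqrt\kappa\,\psi^\pm e_i^*$. Let $\theta$ be the smallest of the entries $\rho^\pm_{ii'}$, and set $\theta'=1$. Define $H$ through the real antisymmetric block-diagonal matrix $A=-iH$ with entries

$$
A_{ii'}:=\frac{\kappa\theta\,(v_i-v_{i'})}{2|S_\pm|\,\rho^\pm_{ii'}},\qquad v:=r-p^*.
$$

**(c)** For $\tau=0$ and all $\eta_k=1$, proceed as in (b), but with no $\Gamma_i$, with $v:=r-p$ and with $\theta'=\theta$.

All three controls preserve the supports and keep $\rho^\pm_t$ real. While $\theta>0$, we have $\|A\|\le\kappa\max_i|v_i|\le\kappa$, so the amplitude is at most $K$. Since $v$ sums to zero on each block, $[A,\rho^\pm]_{ii}=\kappa\theta v_i$. In every case, therefore,

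$$
dx_f=\kappa(\theta\xi_f-\theta'x_f)dt+d\Xi_f,\tag{9}
$$

where $\Xi_f$ collects the measurement terms of (2) and is a functional of the record.

The actual initial state will be $\rho_0=\rho_0^+$, and expectations refer to its law. If $l_k$ denotes the $k$-th coordinate on $\mathbb R^m$, then

$$
d\Xi_f=2\sum_k\sqrt{\eta_k}\big(\mathrm{Cov}_\alpha(l_k,f)-\mathrm{Cov}_\beta(l_k,f)\big)dW^k-4\sum_k\eta_k\mathrm{Cov}_\beta(l_k,f)\big(\alpha(l_k)-\beta(l_k)\big)dt.\tag{10}
$$

By (8), all coefficients in (10) are bounded by $Cz_{j+1}$ when $\deg f=j$.

In case (a), the predictor is defined by

$$
dy_f(t)=\kappa(\xi_f-y_f)dt+e^{-\kappa\tau}d\Xi_f(t-\tau),\qquad y_f(0)=0,\tag{11}
$$

with all processes set to zero at negative times. The closed loop is constructed on successive intervals of length $\tau$, and $y(t)$ depends only on the record up to $(t-\tau)^+$. So this control is admissible. Subtracting (11) from (9) gives

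$$
x_f(t)-y_f(t)=\int_{(t-\tau)^+}^te^{-\kappa(t-s)}d\Xi_f(s).\tag{12}
$$

For the other two controls, we must check that $\theta$ stays away from zero.

**Lemma 4.1.** *Let $\gamma$ be small enough. For every $q\ge1$ there is $K_q$ such that, for $K\ge K_q$, the controls (b) and (c) are defined for all times and $\sup_t\mathbb E[\theta_t^{-q}]\le C_q$.*

*Proof.* The closed loop has locally Lipschitz coefficients on $\{\theta>0\}$. We solve it until $\theta$ reaches zero and set $H=0$ afterwards. This defines an admissible control.

In case (b), let $u$ range over the entries $\rho^\pm_{ii'}$. In case (c) the states stay pure, so $\rho^\pm_{ii'}=\sqrt{p_ip_{i'}}$, and we let $u$ range over the $p_i$. In both cases $\theta=\min u$ and

$$
du=\kappa g_u\,dt+u\Big(b_u\,dt+\sum_kb_{u,k}\,dW^k\Big),
$$

with $g_u,b_u,b_{u,k}$ bounded by $C$. In case (b), $g_u\ge4p_\circ-u-C\gamma\ge2p_\circ-u$ for $\gamma$ small. In case (c), $g_u\ge\theta(2p_\circ-u)$. Thus $g_u\ge p_\circ\theta$ whenever $u\le p_\circ$.

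The sum $\Theta:=\sum u^{-q}$ is comparable to $\theta^{-q}$. Among the terms with $u\le p_\circ$, we keep the restoring drift of the smallest one only. The drift of $\Theta$ is then at most

$$
-q\kappa p_\circ\theta^{-q}+C_q\kappa+C_q\Theta\le-c_q\kappa\Theta+C_q\kappa
$$

for $\kappa$ large. Apply Itô's formula to $e^{c_q\kappa t}\Theta_t$, stopped when $\Theta$ reaches a level that tends to infinity. It follows that $\theta$ never vanishes and, by Fatou's lemma, that $\mathbb E\,\Theta_t\le C_q$. ∎

For a process $u$, write

$$
\mathrm{Av}_t(u):=\frac1t\int_0^t\mathbb E[u_s]ds,\qquad\|u\|_{(q)}:=\sup_{t>0}\mathrm{Av}_t(|u|^q)^{1/q}.
$$

Delaying a process does not increase these norms. The next lemma shows that a restoring drift of size $\kappa$ reduces a noise of size $s$ to an error of size $s^2/\kappa$.

**Lemma 4.2.** *Let $\varepsilon>0$, $y_0=0$ and*

$$
dy=-\kappa\big(\gamma\theta\,\mathrm{sat}(y/\varepsilon)+\theta'y\big)dt+b\,dt+dM,
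$$

*where $\theta\in(0,1]$, $\theta'\ge0$ and $M$ is a continuous martingale. Suppose that $|y|,|b|\le s$ and $d[M,M]\le s^2dt$, for a process $s$ whose norms $\|s\|_{(q)}$ are all finite. Then, for $q\ge1$,*

$$
\|y\|_{(q)}\le C\big(\varepsilon+\|s\|_{(8q)}^2/\kappa\big),
$$

*where $C$ depends only on $q$, $\gamma$ and a bound for $\|1/\theta\|_{(4q)}$.*

*Proof.* Apply Itô's formula to $|y|^{2q+1}$ and use $|y|^{2q}|\mathrm{sat}(y/\varepsilon)|\ge|y|^{2q}-\varepsilon^{2q}$. This gives

$$
\gamma\kappa\,\mathrm{Av}_t(\theta|y|^{2q})\le\gamma\kappa\,\varepsilon^{2q}+(1+q)\,\mathrm{Av}_t(|y|^{2q-1}s^2).
$$

By Young's inequality,

$$
(1+q)|y|^{2q-1}s^2\le\tfrac12\gamma\kappa\theta|y|^{2q}+C(\kappa\theta)^{1-2q}s^{4q}.
$$

With the Cauchy–Schwarz inequality, we deduce

$$
\mathrm{Av}_t(\theta|y|^{2q})\le2\varepsilon^{2q}+C\kappa^{-2q}\|1/\theta\|_{(4q)}^{2q}\|s\|_{(8q)}^{4q}.
$$

It remains to use $\mathrm{Av}_t(|y|^q)^2\le\mathrm{Av}_t(\theta|y|^{2q})\,\mathrm{Av}_t(1/\theta)$. ∎

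**Lemma 4.3.** *There is $K_0$, depending only on the measurement, such that for $K\ge K_0$ each of the three controls satisfies $\|z_1\|_{(2)}^2\le C/T$.*

*Proof.* Only finitely many exponents $q$ occur below, and we choose $K_0$ so that Lemma 4.1 applies to all of them. Let $\deg f=j$.

We apply Lemma 4.2 to $y_f$ with $s_t=|y_f(t)|+Cz_{j+1}(t-\tau)$, using the delayed filtration in case (a). We obtain

$$
\|y_f\|_{(q)}\le C\varepsilon_j+\frac CK\big(\|y_f\|_{(8q)}+\|z_{j+1}\|_{(8q)}\big)^2.\tag{13}
$$

The kernel in (12) and its square both have integral at most $C\bar\tau$. For $q\ge2$, the Burkholder–Davis–Gundy and Jensen inequalities, followed by integration in time, therefore give

$$
\|x_f-y_f\|_{(q)}\le C\sqrt{\bar\tau}\,\|z_{j+1}\|_{(q)}.\tag{14}
$$

This also holds in cases (b) and (c), where $x=y$.

Let $q_i:=2\cdot8^{d-1-i}$. We claim that, for $0\le i\le d-1$ and all $f\in\mathfrak F$,

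$$
\|x_f\|_{(q_i)}+\|y_f\|_{(q_i)}\le C\varepsilon_{\max(\deg f,\,d-i)}.
$$

For $i=0$, this follows from the boundedness of $x$ and from (14). Suppose that it holds for some $i<d-1$, and put $e:=\varepsilon_{\max(j+1,d-i)}$. Then $\|y_f\|_{(q_i)}+\|z_{j+1}\|_{(q_i)}\le Ce$. By (13) and (14),

$$
\|x_f\|_{(q_{i+1})}+\|y_f\|_{(q_{i+1})}\le C\big(\varepsilon_j+\varphi(e)\big)\le C\varepsilon_{\max(j,\,d-i-1)}.
$$

This proves the claim. Taking $i=d-1$ gives $\|z_1\|_{(2)}\le C\varepsilon_1$, and Lemma 2.1 concludes the proof. ∎

**Theorem 4.4.** *Consider the model of Section 2. For all $K\ge1$ and $\tau\in[0,\infty]$, there are a $(K,\tau)$-admissible control and a state $\rho_0$ such that, whenever $\hat\rho_0\ge\mu\mathbb 1$ with $\mu>0$,*

$$
\mathbb E\big[1-\mathcal F(\rho_t,\hat\rho_t)\big]\ge\mu\,e^{-Ct/T}\qquad\text{for all }t\ge0.
$$

*If $\tau=0$, the $\Gamma_i$ can be taken constant, so that only the Hamiltonian is fed back. If in addition all $\eta_k=1$, no $\Gamma_i$ is needed.*

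*Proof.* If $d\ge2$ and $K\ge K_0$, use the controls above. Otherwise $T\le C$, and we use the zero control with $\rho_0^+=e_1e_1^*$ and $\rho_0^-=e_2e_2^*$. In both cases take $\rho_0=\rho_0^+$.

Let $\zeta_t^\pm:=\mathrm{Tr}\,\Phi_t(\rho_0^\pm)$, $\hat\zeta_t:=\mathrm{Tr}\,\Phi_t(\hat\rho_0)$ and $\ell_t:=\log(\zeta_t^+/\zeta_t^-)$. Itô's formula gives

$$
\mathbb E\,\ell_t=2\sum_k\eta_k\int_0^t\mathbb E\big[(\alpha_s(l_k)-\beta_s(l_k))^2\big]ds\le Ct/T.\tag{15}
$$

The inequality follows from (8) and Lemma 4.3 in the first case, and from $T\le C$ in the second.

The state $\rho_t$ is supported on $S_+$. By monotonicity of the fidelity under measurements, $1-\mathcal F(\rho_t,\hat\rho_t)$ is at least the weight that $\hat\rho_t$ gives to $S_-$. Since $\hat\rho_0\ge\mu\rho_0^-$, this weight is at least $\mu\zeta_t^-/\hat\zeta_t$. By Jensen's inequality,

$$
\mathbb E\big[1-\mathcal F(\rho_t,\hat\rho_t)\big]\ge\mu\exp\Big(-\mathbb E\,\ell_t+\mathbb E\log\frac{\zeta_t^+}{\hat\zeta_t}\Big).
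$$

The last expectation is a relative entropy, hence non-negative. The result follows from (15). ∎

Together, Theorems 3.5 and 4.4 prove the two-sided estimate of the introduction. In particular, a rate that is uniform over all amplitudes exists for this class of controls exactly when $d=1$. For a single observable, this means $N=2$.

### 4.1 Storage of a logical qubit

Ahn et al. (2003) protect quantum information against detected errors by feeding back the measured current directly, which in the diffusive case has unbounded amplitude. The estimates above determine what is possible at bounded amplitude.

A *storage scheme* consists of an isometry $V:\mathbb C^2\to\mathbb C^N$, an admissible control and a $\mathcal Y_t$-measurable decoding channel $\mathcal C$. Let $F_e(t)$ be the entanglement fidelity of the qubit channel $X\mapsto\mathbb E_{\mathbb Q}[\mathcal C(\Phi_t(VXV^*))]$.

**Corollary 4.5.** *Every storage scheme satisfies $F_e(t)\le\frac12+Ce^{-ct/T}$. If $\tau=0$ and all $\eta_k=1$, some scheme with purely Hamiltonian control satisfies $F_e(t)\ge\frac12(1+e^{-Ct/T})$, where $T=K^{2^d-2}$.*

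*Proof.* Let $\varsigma_t$ be the normalization of $\Phi_t(\mathbb 1)$. By (7) with $X'=\mathbb 1$ and by (5), the map $\Phi_t$ lies within $C\Omega_{0,t}$ of $X\mapsto\mathrm{Tr}(\Phi_t(X))\,\varsigma_t$. The latter map produces a measure-and-prepare channel, whose entanglement fidelity is at most $1/2$. Proposition 3.4 gives the upper bound.

For the lower bound, take the purely Hamiltonian control of Theorem 4.4 and encode in the vectors $\psi^\pm$ of the pure states $\rho_0^\pm$. The vectors $U_t\psi^\pm$ are orthogonal, known from the record, and of squared norms $\zeta_t^\pm$. Decode by sending their normalizations to the basis of $\mathbb C^2$. Then

$$
F_e(t)=\tfrac14\,\mathbb E_{\mathbb Q}\Big[\big(\sqrt{\zeta_t^+}+\sqrt{\zeta_t^-}\big)^2\Big]=\tfrac12\big(1+\mathbb E\,e^{-\ell_t/2}\big).
$$

Jensen's inequality and (15) conclude the proof. ∎

### 4.2 Examples

*Spin-$J$ systems.* The model of Liang et al. (2019) has $L=\sqrt MJ_z$, $d=2J$ and $H_t=\omega J_z+u_tJ_y$. Theorem 3.5 gives exponential convergence of the fidelity for every bounded causal $u_t$, every $\eta\in(0,1]$ and every $\hat\rho_0>0$. For this measurement and $J\ge1$, the sets $S_\pm$ are the even and odd levels, and $p_n^*=2^{1-2J}\binom{2J}{n}$ for $n=0,\dots,2J$. The vectors $\psi^\pm$ are thus binomial code words (Michael et al., 2016). The controls of Theorem 4.4 use actuators other than $J_y$.

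*Qubit registers.* Consider $n$ qubits, each perfectly monitored along $\sigma_z$, with undelayed Hamiltonian feedback of norm at most $K$ and no locality constraint. The optimal storage time is of order $K^{2^n-2}$, with constants depending on $n$. In open loop it is $O(K^{n-1})$.

*Wonham filters.* With $H=0$, diagonal states and operators $\Gamma$ proportional to the $e_ie_{i'}^*$, equation (2) is the Wonham filter of a controlled Markov chain. Control (a) is of this type. It also covers $\tau=0$, because $T(K,\tau)=T(K,0)$ for small $\tau>0$. Hence (1) is also the worst-case forgetting time for $N$-state chains with exit rates at most $K$ and an injective observation function. For a scalar observation, it is $K^{2^{N-1}-2}$ with undelayed feedback and $K^{N-2}$ in open loop.

## 5. Conclusion

For non-degenerate commuting measurements, no bounded feedback can prevent a filter with a full-rank initial estimate from forgetting it exponentially fast. The slowest possible forgetting time over Hamiltonian and dissipative controls is given by (1), up to constants depending only on the measurement.

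Two questions remain. The constants are not explicit, because Lemma 3.2 uses compactness. Also, we have only the upper bound for prescribed actuators, and for purely Hamiltonian control when the detection is imperfect or the loop is delayed. The true exponents may be smaller in those cases.
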